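# Making diffusion score matching efficient using normalizing flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion score matching (DSM) fits an unnormalized model by comparing scores through a diffusion matrix, which a normalizing flow can supply. We determine how accurate DSM is, asymptotically, with the best diffusion, and we give an exact variational formula for its smallest mean squared error. When the diffusion acts on one observation at a time, the best efficiency is $1-4/\pi^2$ for the Cauchy location model and can be exponentially small for multimodal models. This obstruction disappears when the flow acts jointly on a batch. For every regular model with $k$ parameters, ordinary score matching after a flow on $k+1$ observations comes arbitrarily close to the Cramér–Rao bound, whereas $k$ observations can leave an exponential gap. Pairs suffice for any single parameter of interest. The flow can be learned without the normalizing constant, and the resulting estimator is exactly efficient. For exponential families, one fixed flow on $2k+1$ observations works over an entire compact parameter set.

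## 1 Introduction

Score matching (SM; Hyvärinen, 2005) is a standard way to fit a density whose normalizing constant is unavailable. Its statistical cost can be large. On multimodal distributions its variance can exceed that of maximum likelihood by an exponential factor (Koehler et al., 2023), and on heavy-tailed distributions its objective can be far from convex.

Barp et al. (2019) introduced DSM, which weights the score difference by a diffusion matrix. Gong & Li (2021) showed that DSM with the inverse Jacobian of a flow is ordinary SM on the transformed data. Their goal was a principled way to select the diffusion, so that DSM would behave like maximum likelihood.

Later work mostly analyzes a given diffusion. Qin & Risteski (2024) bound its variance by a Poincaré constant and a smoothness term. Nagai & Yano (2026b) give a necessary and sufficient condition for a given objective to be efficient. Kume & Walker (2026) argue heuristically for a transformation towards normality. Working on convex domains, Shetty et al. (2026) list the optimal weight, and the existence of a weight that recovers maximum likelihood, as open questions.

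Efficient estimators that avoid the normalizing constant are known outside DSM (Liu et al., 2019; Uehara et al., 2020). In particular, Stein's method of moments (Ebner et al., 2025) approaches efficiency as its test functions are enriched (Nagai & Yano, 2026a). There, each parameter has a freely chosen test function. In DSM, all test functions come from one positive semidefinite matrix.

We determine what this constraint costs and how to remove the cost. Our contributions are the following.

- **A sharp threshold.** In every regular model with $k$ parameters, SM after a flow on batches of $k+1$ observations approaches the Cramér–Rao bound. With batches of $k$, every diffusion can lose an exponential factor (Theorem 3.1).
- **One flow for all parameters.** A fixed flow can be nearly efficient on a whole compact parameter set. For Student-t models it can also make the population objective strongly convex (Theorem 3.2).
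- **A training method.** A criterion that is convex in the diffusion and free of the normalizing constant yields an exactly efficient estimator (Theorem 3.3).
- **The exact optimum.** For every model and batch size, including ordinary DSM, we give a dual formula for the smallest mean squared error (Theorem 3.4).

All results concern the large-sample limit for a fixed model. We do not bound the size of the flows, the cost of finding them, or the sample size at which the limit applies.

## 2 Background: Efficiency of diffusion score matching

### 2.1 Diffusion score matching on batches

Let $\{p_\theta\}$ be densities on $\mathbb R^D$, indexed by an open set $\Theta\subset\mathbb R^k$. Write $S_\theta=\nabla_\theta\log p_\theta$ and $\mathcal I_\theta=\mathbb E_\theta[S_\theta S_\theta^\top]$. We assume throughout that the model is *regular*:

1. $p_\theta(x)$ is positive and jointly smooth, and $\theta\mapsto p_\theta$ is injective.
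2. $\mathbb E_\theta S_\theta=0$, and $\mathcal I_\theta$ is finite, invertible and continuous in $\theta$.
3. On each compact $\Theta_0\subset\Theta$, the derivatives $\partial_x^\alpha\partial_\theta^\gamma\log p_\theta$ with $1\le|\alpha|\le2$ and $|\gamma|\le3$ have a common bound $\Phi(x)$ with $\sup_{\theta\in\Theta_0}\mathbb E_\theta\Phi^8<\infty$.

We drop the true parameter $\theta$ when it is fixed. The norm and inner product of $L^2(p)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

A *batch* is $z=(x_1,\dots,x_b)\in\mathbb R^{bD}$, with density $P_\theta=p_\theta^{\otimes b}$. For a function $f$ on $\mathbb R^D$, put $\bar f(z)=\sum_i f(x_i)$. For vector-valued $f$, $\nabla f$ denotes the Jacobian. Divergences of matrices are taken column by column.

Given a diffusion matrix $m(z)$, put $A=mm^\top$ and $s_\eta=\nabla_z\log P_\eta$. The DSM loss and the diffusion Fisher divergence are

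$$
\ell_\eta=\tfrac12 s_\eta^\top A s_\eta+\operatorname{div}(As_\eta),\qquad
Q_{A,\theta}(\eta)=\tfrac12\mathbb E_\theta\big[(s_\eta-s_\theta)^\top A(s_\eta-s_\theta)\big].
$$

Integration by parts shows that $\mathbb E_\theta\ell_\eta-Q_{A,\theta}(\eta)$ does not depend on $\eta$. Given independent observations $X_1,\dots,X_n$, the estimator minimizes $J_n(\eta)$, the average of $\ell_\eta$ over all ordered $b$-tuples of distinct observations. This is the objective of training with random minibatches. Ordinary DSM is the case $b=1$.

A *flow* is a smooth diffeomorphism $T$ of $\mathbb R^{bD}$ that equals a dilation $z\mapsto cz$ outside a compact set. Put $A_T=(\nabla T)^{-1}(\nabla T)^{-\top}$. By Theorem 3.1 of Gong & Li (2021), $Q_{A_T,\theta}(\eta)$ is the ordinary Fisher divergence between the laws of $T(z)$ under $\theta$ and $\eta$.

To describe the variance, define

$$
W=A\nabla\bar S^\top,\qquad
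\Psi=-\nabla_\eta\ell_\eta\big|_{\eta=\theta}=-\frac{\operatorname{div}(PW)}{P},\qquad
\psi_A(x)=\sum_{i=1}^b\mathbb E[\Psi\mid x_i=x].
$$

We write $\psi_A[f]$ for the same expression with $f$ in place of $S$ in $W$. The asymptotic covariance is the sandwich matrix

$$
\Gamma(A)=H_A^{-1}\,\mathbb E[\psi_A\psi_A^\top]\,H_A^{-1},\qquad
H_A=\mathbb E[\nabla\bar S\,A\,\nabla\bar S^\top]=\mathbb E[\psi_AS^\top].\tag{1}
$$

Our lower bounds apply to every *admissible* $A$. This means that $A$ is $C^1$ and positive semidefinite, $\Psi$ and $W/(1+|z|)$ are square integrable, and $H_A$ is invertible. These conditions follow from those of the central limit theorem of Barp et al. (2019, Theorem 6). Appendix A verifies the central limit theorem for flows.

The Cramér–Rao bound is $\Gamma(A)\succeq\mathcal I^{-1}$. By (1), $\Gamma(A)$ is a continuous function of $\psi_A\in L^2(p)$ wherever $H_A$ is invertible.

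### 2.2 Motivating example: Student-t distribution

In the simplest case the optimum has a closed form.

**Proposition 2.1.** *Let $D=k=b=1$, and let $U$ range over the connected components of $\{x:S'(x)\ne0\}$. Then*

$$
\sup_{A\ \mathrm{admissible}}\Gamma(A)^{-1}=\sum_U\mathbb P(X\in U)\operatorname{Var}(S\mid X\in U).
$$

The proof is in Appendix A. The best diffusion recovers the information within these intervals and loses the information between them.

For the Student-t location model with $\nu$ degrees of freedom, the intervals at $\theta=0$ meet at $\pm\sqrt\nu$. Since $S=-p'/p$, the best efficiency is

$$
\sup_A\frac{1}{\mathcal I\,\Gamma(A)}=1-\frac{\nu+3}{\nu+1}\cdot\frac{2p(\sqrt\nu)^2}{\mathbb P(X>\sqrt\nu)}.
$$

This equals $1-4/\pi^2\approx0.595$ for the Cauchy distribution. It is about $0.841$ for $\nu=5$, the example of Gong & Li (2021). The limit applies even to a diffusion chosen with knowledge of the true parameter. We show next that a flow on pairs removes it.

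## 3 Optimal diffusion matrix as normalizing flow

### 3.1 Attaining the Cramér–Rao bound using normalizing flow

**Theorem 3.1.**

*(a) Fix a regular model, a parameter $\theta$, and a $j\times k$ matrix $L$ of rank $j$. For every $b\ge j+1$ and $\varepsilon>0$ there is a flow $T$ on $\mathbb R^{bD}$ such that*

$$
L\,\Gamma(A_T)L^\top\preceq(1+\varepsilon)\,L\,\mathcal I^{-1}L^\top .
$$

*In particular, $k+1$ observations suffice for the whole parameter, and two suffice for any one coordinate.*

*(b) For all $k,D\ge1$ there are constants $c,C>0$ with the following property. For each $\Delta\ge C$ there is a regular $k$-parameter exponential family on $\mathbb R^D$, with $p_0$ a mixture of $k+1$ unit Gaussians at spacing $\Delta$, such that at $\theta=0$*

$$
\operatorname{tr}\mathcal I^{-1}\le C,\qquad \operatorname{tr}\Gamma(A)\ge c\,e^{\Delta^2/32}
$$

*for every $b\le k$ and every admissible $A$.*

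The proof of (a) first builds a diffusion and then approximates it by a flow.

For $V\in C_c^\infty(\mathbb R^D;\mathbb R^{D\times j})$, define the Stein operator $\mathcal DV=-p^{-1}\operatorname{div}(pV)$. It satisfies $\mathbb E[f(\mathcal DV)^\top]=\mathbb E[\nabla f\,V]$ for smooth $f$. A function orthogonal to every $\mathcal DV$ has zero distributional gradient, so the range of $\mathcal D$ is dense among mean-zero functions. Approximation from a dense subspace can preserve finitely many continuous linear constraints. Hence, for each mean-zero $h\in L^2(p;\mathbb R^j)$ and $\delta>0$, some $V$ satisfies

$$
\|\mathcal DV-h\|<\delta,\qquad \mathbb E[(\mathcal DV-h)S^\top]=0.\tag{2}
$$

Call $A$ *localized* if it is smooth, positive semidefinite and bounded with bounded first derivatives, and if its $i$-th block row vanishes whenever $x_i$ lies outside a fixed compact set. For such $A$, divergences in the other observations integrate to zero, so

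$$
\psi_A[f]=\mathcal D\Big(\sum_i\mathbb E[W_i\mid x_i=x]\Big),\qquad W=A\nabla\bar f^\top,\tag{3}
$$

where $W_i$ is the $i$-th block of $D$ rows. Adding observations with zero rows and columns changes neither $\psi_A$ nor $Q_A$.

**Lemma 3.1.** *Let $g:\mathbb R^D\to\mathbb R^j$ be smooth, and suppose $\nabla\bar g$ has rank $j$ at some point of $\mathbb R^{rD}$. Let $V\in C_c^\infty(\mathbb R^D;\mathbb R^{D\times j})$ be such that $C=\mathbb E[\nabla g\,V]$ is symmetric positive definite. Then some localized $A$ on $r+1$ observations satisfies $\psi_A[g]=\mathcal DV$.*

*Proof.* Write $z=(x,y)$ with $y\in\mathbb R^{rD}$. On the open set where $\nabla\bar g(y)$ has rank $j$, let $R(y)$ be a smooth right inverse. Choose a smooth $\rho(y)$, compactly supported in that set, with $\mathbb E\rho^2=1$. Define

$$
M(x,y)=\rho(y)\begin{pmatrix}V(x)\\ R(y)\big(C-\nabla g(x)V(x)\big)\end{pmatrix},\qquad A=MC^{-1}M^\top .
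$$

This $A$ is localized. Since $\nabla\bar g(z)M=\rho C$, we have $W=\rho M$. The top block of $W$ has conditional mean $V(x)$ given $x$. The bottom block has conditional mean zero given $y$, by the definition of $C$. Now apply (3). ∎

Thus one observation follows an arbitrary test function, while the others correct its effect on $\bar g$. The correction makes the positivity constraint hold and contributes nothing to $\psi_A[g]$.

For a compact $\Theta_0\subset\Theta$ and a symmetric matrix field $B$, define the seminorm

$$
|B|_{\Theta_0}=\sup_{\theta\in\Theta_0}\|\psi_B\|_{L^2(p_\theta)}+\sup_{\theta,\eta\in\Theta_0}\big|\nabla_\eta^2Q_{B,\theta}(\eta)\big| .
$$

Regularity gives $|I|_{\Theta_0}<\infty$ for the identity matrix $I$.

**Lemma 3.2.** *Let $b\ge2$, let $A$ be localized, and let $\delta,\varepsilon>0$. There is a flow $T$ on $\mathbb R^{bD}$ with $|A_T-A-\delta I|_{\Theta_0}<\varepsilon$.*

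The proof is in Appendix B. It composes rapidly oscillating shears, adapting the method of Nash (1954).

*Proof of Theorem 3.1(a).* Put $G=L\mathcal I^{-1}$ and $g=GS$, so that $\mathbb E[gg^\top]=L\mathcal I^{-1}L^\top$. No nonzero combination of the components of $g$ is constant. The columns of $\nabla g(x)$ therefore span $\mathbb R^j$ as $x$ varies, and the rank condition of Lemma 3.1 holds with $r=j$.

Apply (2) to $h=g-\delta G\psi_I$. Then

$$
\mathbb E[\nabla g\,V]=\mathbb E[gh^\top]=L\mathcal I^{-1}L^\top-\delta GH_IG^\top,
$$

which is symmetric positive definite for small $\delta$. Lemma 3.1 gives a localized $A$ with $G\psi_A=\mathcal DV$.

For $A'=A+\delta I$, the matrix $H_{A'}\succeq\delta H_I$ is positive definite, and

$$
G\psi_{A'}=g+(\mathcal DV-h),\qquad GH_{A'}=\mathbb E[gS^\top]=L .
$$

It follows that $LH_{A'}^{-1}\psi_{A'}=G\psi_{A'}$ lies within $\delta$ of $g$. Hence $L\Gamma(A')L^\top\to L\mathcal I^{-1}L^\top$ as $\delta\to0$. Fix a small $\delta$, and apply Lemma 3.2 and the continuity of $\Gamma$. ∎

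The proof needs only $b\ge r+1$, with $r$ as in Lemma 3.1. For example, pairs suffice for the whole parameter if $\nabla S$ has rank $k$ at a single point. Taking $L=\mathcal I$ in the proof also gives

$$
\inf_T\|\psi_{A_T}-S\|=0\qquad\text{for } b\ge k+1.\tag{4}
$$

*Proof of Theorem 3.1(b).* Choose a $k\times2k$ matrix $\Pi=[I,\Pi']$ in which any $k$ columns are independent. There is $\delta>0$ such that $|\Pi\alpha|\ge\delta|\alpha|$ whenever $\alpha$ has at most $k$ nonzero entries.

Choose a smooth path $u=(u^{(1)},u^{(2)}):\mathbb R\to\mathbb R^k\times\mathbb R^k$ with three properties:

- At each time, at most one of its $2k$ coordinates has nonzero derivative.
- It is constant on $(-\infty,0]$, on $[k,\infty)$, and on each interval $[l-\frac14,l+\frac14]$ for $l=0,\dots,k$.
- It satisfies $u(0)=0$ and $u(l)=(e_l-\frac2\delta\Pi'e_l,\ \frac2\delta e_l)$ for $l=1,\dots,k$.

An axis-parallel polygon, traversed with a pause at each corner, has these properties. Let $x^1$ be the first coordinate of $x$, and define

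$$
\tau(x)=\Pi u(x^1/\Delta),\qquad F(x)=\tau(x)-\delta u^{(2)}(x^1/\Delta).
$$

Let $p_0$ be the equal mixture of unit Gaussians centered at $(l\Delta,0,\dots,0)$ for $l=0,\dots,k$. Let $p_\theta\propto p_0e^{\theta\cdot\tau}$. This family is regular, and $S=\tau-\mathbb E\tau$. As $\Delta\to\infty$, $\mathcal I_0$ tends to the covariance of the uniform law on $\{0,e_1,\dots,e_k\}$. This gives the first bound.

Differentiate along any direction $\xi\in\mathbb R^{bD}$, where $b\le k$. The derivative $\alpha$ of $\sum_iu(x_i^1/\Delta)$ has at most $k$ nonzero entries. Therefore

$$
\partial_\xi\bar F\cdot\partial_\xi\bar S=(\Pi\alpha-\delta\alpha^{(2)})\cdot\Pi\alpha\ge0 .
$$

For smooth compactly supported $A\succeq0$, this gives $\langle\psi_A,F\rangle=\mathbb E\operatorname{tr}(\nabla\bar F A\nabla\bar S^\top)\ge0$. The inequality extends to admissible $A$ by Lemma A.1. Consequently,

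$$
\operatorname{tr}H_A=\langle\psi_A,\tau\rangle\le\|\psi_A\|\,\|\tau+F\|\le\operatorname{tr}H_A\,\sqrt{\operatorname{tr}\Gamma(A)}\ \|\tau+F\| .
$$

The last step uses $\psi_A=H_A(H_A^{-1}\psi_A)$.

The function $\tau+F$ is bounded uniformly in $\Delta$. It vanishes when $x^1$ is within $\Delta/4$ of a center, an event of probability at least $1-2e^{-\Delta^2/32}$. Hence $\operatorname{tr}\Gamma(A)\ge\|\tau+F\|^{-2}\ge ce^{\Delta^2/32}$. ∎

### 3.2 One flow for all parameters

The flow in Theorem 3.1 depends on the true parameter. The flows of Gong & Li (2021) depend on the parameter being optimized, which, as they point out, makes their loss only a surrogate for a divergence. Both kinds of dependence can be removed.

**Theorem 3.2.** *Let $\Theta_0\subset\Theta$ be compact and let $\varepsilon>0$.*

*(a) For a regular exponential family $p_\theta\propto h(x)e^{\theta\cdot\tau(x)}$ and any $b\ge2k+1$, there is a single flow $T$ such that $\Gamma_\theta(A_T)\preceq(1+\varepsilon)\mathcal I_\theta^{-1}$ for all $\theta\in\Theta_0$.*

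*(b) For any regular model, the same conclusion holds for all sufficiently large $b$.*

*(c) Suppose that $\Theta_0$ is a closed ball, and that the functions $\eta\mapsto\partial_{x^i}\log p_\eta(x)$, for $x\in\mathbb R^D$ and $i\le D$, span a dense subspace of $C^2(\Theta_0)$. Then the flow in (b) can be chosen so that $Q_{A_T,\theta}$ is also strongly convex on $\Theta_0$ for every $\theta\in\Theta_0$.*

The proof is in Appendix C. In case (a) the loss is quadratic, so the estimator solves one linear system.

Every Student-t location model satisfies the condition in (c). Indeed, a continuous functional annihilating those functions is a compactly supported distribution $\mu$ with $\mu*(p'/p)=0$. Since $p'/p$ is a nonzero element of $L^2(\mathbb R)$, the entire function $\hat\mu$ vanishes on a set of positive measure, and so $\mu=0$. On any bounded interval of locations, one flow therefore gives a true divergence that is both strongly convex and nearly efficient.

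### 3.3 Training the flow

Following the classical theory of estimating functions (Godambe, 1960), we measure a diffusion by the distance from $\psi_A$ to $S$. By (1),

$$
\mathcal R(A):=\|\psi_A\|^2-2\operatorname{tr}H_A=\|\psi_A-S\|^2-\operatorname{tr}\mathcal I .
$$

This is a convex quadratic function of $A$. Although $S$ involves the normalizing constant, $\mathcal R$ has an unbiased estimator $\hat{\mathcal R}$ that does not:

- The matrix $H_A$ is the mean of $\nabla^2J_n(\theta)$.
- We have $\|\psi_A\|^2=\sum_{i,i'}\mathbb E[\Psi(z)\cdot\Psi(z')]$, where the batches share only the observation $x_i=x'_{i'}$. This is the mean of a U-statistic of degree $2b-1$.

Take $b=k+1$, a list of flows $T_1,T_2,\dots$, and integers $N_n\to\infty$. Take also a root-$n$ consistent pilot estimator, such as ordinary SM over a compact neighborhood of $\theta$. The procedure has two steps.

1. On the first $\lfloor\sqrt n\rfloor$ observations, compute the pilot. Select the flow among $T_1,\dots,T_{N_n}$ with the smallest $\hat{\mathcal R}$ at the pilot.
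2. On the remaining observations, compute the pilot again. Take one Newton step for the objective of the selected flow, and call the result $\hat\theta_n$.

**Theorem 3.3.** *There is a list of flows depending only on $k$ and $D$, and a sequence $N_n$ depending only on the model, such that at every $\theta\in\Theta$*

$$
\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I_\theta^{-1}S_\theta(X_i)+o_P(1).
$$

The proof is in Appendix D.

### 3.4 Computing the best error using expansive motions

We now determine the optimum at every batch size. Call $F\in L^2(p;\mathbb R^k)$ *$b$-expansive* if

$$
\partial_v\bar F\cdot\partial_v\bar S\ge0
$$

as a distribution, for every smooth vector field $v$ on $\mathbb R^{bD}$. Geometrically, moving $\bar S$ to $\bar S+t\bar F$ shortens no curve to first order. Let $\mathcal K_b$ be the cone of these functions.

**Theorem 3.4.** *For every regular model and every $b\ge1$,*

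$$
\inf_{A\ \mathrm{admissible}}\operatorname{tr}\Gamma(A)=\inf_{H\succ0}\ \sup_{\Lambda\in\mathbb R^{k\times k},\ F\in\mathcal K_b}\Big\{2\operatorname{tr}\Lambda-\|\Lambda S+HF\|^2\Big\},
$$

*where $H$ ranges over symmetric positive definite $k\times k$ matrices. For $b\ge2$, the infimum over flows has the same value.*

The proof is in Appendix E. Restricting to $F=0$ gives $\operatorname{tr}\mathcal I^{-1}$, so expansive motions account for the entire loss relative to maximum likelihood. Similar dualities appear in rigidity theory (Connelly et al., 2003) and in the design of fast Markov chains (Sun et al., 2006).

For ordinary DSM, two cases show the range of possible behavior.

**Proposition 3.1.** *Let $b=1$. If $S:\mathbb R^D\to\mathbb R^k$ is a submersion with connected fibers and convex image, then $\Gamma(A)$ can be made arbitrarily close to $\mathcal I^{-1}$.*

For the family $p_0(x)e^{\theta\cdot x}$, an optimal diffusion is a positive Stein kernel (Fathi, 2019; Cui et al., 2024). The proposition also covers the weights of $k+1$ Gaussians with a known common covariance and known, affinely independent means. There $S$ is an invertible affine image of the posterior class probabilities, whose log odds form an affine surjection of $x$. The conclusion holds however far apart the modes are.

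**Proposition 3.2.** *Let $b=D=1$, and consider $p_\theta\propto\exp(\sum_{l=1}^4\theta_lx^l)$ with $\theta_4<0$, at the double well $p\propto e^{-\beta(x^2-1)^2}$. There is an absolute constant $c>0$ such that, for all large $\beta$, every admissible $A$ satisfies $\lambda_{\max}(\mathcal I\,\Gamma(A))\ge c\beta^2$.*

This holds even though $p$ can be transformed into a standard Gaussian, whose Poincaré constant is one. The two propositions are proved in Appendices F and G.

## 4 Conclusion

The best accuracy of DSM is determined by the expansive motions of the parameter score. On single observations, these motions can force a large loss for every diffusion. A flow on $k+1$ observations removes the loss in every regular model, and no smaller batch size does so in general. The flow can be learned without the normalizing constant or, with larger batches, fixed in advance. We leave open finite-sample bounds, the sharpness of $2k+1$ in Theorem 3.2(a), and whether flows match general diffusions when $b=1$ and $D\ge2$.

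## A Basic facts and proof of Proposition 2.1

Let $\mathcal C_b$ be the $L^2(p)$ closure of the convex cone $\{\psi_A:A\in C_c^\infty,\ A\succeq0\}$.

**Lemma A.1.** *If $A$ is admissible, then $\psi_A\in\mathcal C_b$ and the two expressions for $H_A$ in (1) agree.*

*Proof.* Let $\chi$ be a radially nonincreasing smooth cutoff equal to one on the unit ball, and put $\chi_R(z)=\chi(z/R)$. Replacing $A$ by $\chi_RA$ replaces $\Psi$ by $\chi_R\Psi-W^\top\nabla\chi_R$. This converges to $\Psi$ in $L^2(P)$, because $|\nabla\chi_R|\le C\mathbf 1_{|z|\ge R}/(1+|z|)$.

Mollification approximates $\chi_RA$ in $C^1$ and preserves positivity, which proves the first claim. The identity for $H$ holds for $\chi_RA$ by integration by parts. It passes to the limit by monotone convergence. ∎

**The central limit theorem for flows.** Let $A=A_T$, and minimize $J_n$ over a compact neighborhood of $\theta$. The loss and its first three parameter derivatives are bounded by $C(1+\bar\Phi^2)$. So $J_n$ and its Hessian converge uniformly in probability to their means.

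Since $A_T\succ0$ and the model is identifiable, $Q_{A_T,\theta}$ vanishes only at $\theta$. This gives consistency. Its Hessian at $\theta$ is $H_{A_T}\succ0$.

A U-statistic of fixed degree with square-integrable kernel $f$ has variance $O(\mathbb Ef^2/n)$. It differs from its projection onto single observations by a term of variance $O(\mathbb Ef^2/n^2)$ (van der Vaart, 1998, Chapter 12). Thus

$$
\nabla J_n(\theta)=-\frac1n\sum_i\psi_A(X_i)+O_P(1/n).
$$

Taylor expansion now gives asymptotic normality with covariance (1).

*Proof of Proposition 2.1.* Put $S^\circ=\sum_U\mathbf 1_U\,(S-\mathbb E[S\mid U])$. The claimed value is $\|S^\circ\|^2$.

For smooth compactly supported $A$, we have $\psi_A=-u'/p$ with $u=pAS'$. Since $u$ vanishes on $\{S'=0\}$, the function $\psi_A$ has mean zero on each $U$ and vanishes almost everywhere outside their union. Hence $\langle\psi,S\rangle=\langle\psi,S^\circ\rangle$ for all $\psi\in\mathcal C_1$. Cauchy–Schwarz gives $\Gamma(A)^{-1}\le\|S^\circ\|^2$.

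For the converse it suffices to show that $S^\circ\in\mathcal C_1$. On $U$, define $u(x)=\int_x^{\sup U}S^\circ p$. Because $S$ is monotone on $U$, $u$ has the sign of $S'$. In the variable $t=\mathbb P(X\le x)$, the function $u$ lies in $H_0^1$ of the image of $U$, and $-du/dt=S^\circ$.

Approximate $u$ in $H_0^1$ by smooth compactly supported functions $u_N$ of the same sign. Then $A_N=u_N/(pS')$ is smooth and nonnegative, and $\psi_{A_N}\to\mathbf 1_US^\circ$. Summing over $U$ finishes the proof. ∎

## B Proof of Lemma 3.2

**Reduction to rank one.** For localized $A$, the quantities $W$, $\Psi$ and the integrand of $\nabla^2Q$ are bounded uniformly over $\Theta_0$. The family $\{p_\theta:\theta\in\Theta_0\}$ is uniformly tight, by Scheffé's lemma and compactness. The cutoff of Lemma A.1 therefore converges in $|\cdot|_{\Theta_0}$, and we may assume that $A$ has compact support.

Let $\zeta\in C_c^\infty$ equal one on that support. As $\gamma\downarrow0$, $\zeta^2(A+\gamma I)$ converges to $A$ in $C^1$ with fixed compact support, and hence in the seminorm.

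Every positive definite matrix is a strictly positive combination of some basis $\{ee^\top\}$ of the symmetric matrices. To see this, take any rank-one basis and apply a congruence that sends its sum to the given matrix. The coefficients stay positive under small changes of the matrix or of the vectors $e$. A partition of unity by squares on $\operatorname{supp}\zeta$ now gives a finite decomposition

$$
\zeta^2(A+\gamma I)=\sum_l c_l(z)^2e_le_l^\top,\qquad c_l\in C_c^\infty .\tag{5}
$$

When $b\ge2$, we can arrange that the first two blocks of every constant vector $e_l$ are nonzero.

Start from the flow $z\mapsto\delta^{-1/2}z$, whose diffusion is $\delta I$. By induction over (5), it suffices to approximate $A_T+c^2ee^\top$ by the diffusion of a flow, for any given flow $T$.

**One layer.** Let $e^{(1)},e^{(2)}$ be the first two blocks of $e$, and define

$$
\omega=\Big(\frac{e^{(1)}}{|e^{(1)}|^2},-\frac{e^{(2)}}{|e^{(2)}|^2},0,\dots,0\Big),\qquad
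a=\frac{\sqrt2\,c}{\sqrt{\omega^\top A_T\,\omega}},
$$

$$
\phi_\lambda(z)=z+\lambda^{-1}a(z)\sin(\lambda\omega\cdot z)\,e .
$$

The map $\phi_\lambda$ preserves each line parallel to $e$. Since $\omega\cdot e=0$, the sine is constant on such a line. So $\phi_\lambda$ is a diffeomorphism once $\lambda>\sup|\partial_ea|$, and $T\circ\phi_\lambda$ is a flow. With $t=\lambda\omega\cdot z$,

$$
\nabla\phi_\lambda=I+a\cos t\;e\omega^\top+\lambda^{-1}\sin t\;e(\nabla a)^\top,
$$

$$
A_{T\circ\phi_\lambda}=(\nabla\phi_\lambda)^{-1}A_T(\phi_\lambda)(\nabla\phi_\lambda)^{-\top}.
$$

Thus $A_{T\circ\phi_\lambda}(z)=\mathcal A(z,\lambda\omega\cdot z,1/\lambda)$. Here $\mathcal A(z,t,\sigma)$ is smooth for small $|\sigma|$, is $2\pi$-periodic in $t$, and equals $A_T$ outside $\operatorname{supp}a$. At $\sigma=0$ it equals

$$
(I-a\cos t\;e\omega^\top)\,A_T\,(I-a\cos t\;\omega e^\top),
$$

whose mean over $t$ is $A_T+c^2ee^\top$. So the $t$-mean of $\mathcal A(\cdot,\cdot,1/\lambda)$ converges to the target in $C^1$, and the difference has fixed compact support.

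**The oscillating part.** Let $B$ be $\mathcal A$ minus its $t$-mean. Fix an observation $i$, and let $f(z)$ be smooth. Consider

$$
x_i\mapsto\int B(z,\lambda\omega\cdot z,1/\lambda)f(z)\,dz_{-i},\tag{6}
$$

where the integral is over all observations except $x_i$.

Because $\omega$ has two nonzero blocks, some coordinate $z_\nu$ outside block $i$ has $\omega_\nu\ne0$. Let $B_1$ be the mean-zero $t$-antiderivative of $Bf$. Integration by parts in $z_\nu$ turns (6) into

$$
-\frac1{\lambda\omega_\nu}\int(\partial_{z_\nu}B_1)(z,\lambda\omega\cdot z,1/\lambda)\,dz_{-i},
$$

where the derivative is taken at fixed $t$. The new integrand again has zero $t$-mean, so repeating the step gives a factor $\lambda^{-2}$. One derivative in $x_i$ costs at most a factor $\lambda$. Hence (6) is $O(1/\lambda)$ in $C^1$, uniformly over functions $f$ that depend smoothly on parameters in a compact set.

By (3), the contribution of $B$ to $\psi$ is controlled by finitely many such $C^1$ norms. Its contribution to $\nabla^2Q$ is a sum of integrals of functions (6). Both tend to zero, uniformly over $\Theta_0$. ∎

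## C Proof of Theorem 3.2

By Lemma 3.2 with small $\delta$, it suffices to construct a localized $A$. We use that $\sqrt{p_\theta}\,S_\theta$ is continuous in $L^2(dx)$, which follows from pointwise continuity and the continuity of $\mathcal I_\theta$. Below, $\gamma>0$ is an arbitrarily small tolerance.

**Part (a).** Write $z=(x,y,w)$, where $y$ and $w$ each contain $k$ observations. Here $\nabla S_\theta=\nabla\tau$ does not depend on $\theta$. Fix $R(y)$ and a nonzero $\rho(y)$ as in Lemma 3.1, with $g=\tau$.

The functions $\theta\mapsto\mathbb E_\theta f(w)$, for $f\in C_c^\infty$, are dense in $C(\Theta_0)$. Indeed, a signed measure $\mu$ annihilating them satisfies

$$
\int e^{\theta\cdot\bar\tau(w)}Z_\theta^{-k}\,d\mu(\theta)=0\qquad\text{for all }w,
$$

where $Z_\theta$ is the normalizing constant. The range of $\bar\tau$ has nonempty interior, because $\nabla\bar\tau$ has rank $k$ somewhere. Uniqueness of the Laplace transform gives $\mu=0$.

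By (2), continuity and a partition of unity on $\Theta_0$, there are finitely many $V_l\in C_c^\infty$ and continuous weights $\pi_l$ such that

$$
\sup_{\theta\in\Theta_0}\Big\|\sum_l\pi_l(\theta)\,\mathcal D_\theta V_l-\mathcal I_\theta^{-1}S_\theta\Big\|<\gamma .
$$

By density, we may take $\pi_l(\theta)=\mathbb E_\theta f_l(w)$ with $f_l\in C_c^\infty$. Put $V(x,w)=\sum_lf_l(w)V_l(x)$ and $V_\theta=\sum_l\pi_l(\theta)V_l$, and define

$$
M=\rho(y)\begin{pmatrix}V(x,w)\\ R(y)\big(I-\nabla\tau(x)V(x,w)\big)\\ 0\end{pmatrix},\qquad A=MM^\top .
$$

Then $\nabla\bar\tau\,M=\rho I$ and $W=\rho M$. By (3),

$$
\psi_A=\mathbb E_\theta[\rho^2]\,\mathcal D_\theta V_\theta+\mathcal D_\theta\big(U_\theta\,(I-\mathbb E_\theta[\nabla\tau\,V_\theta])\big),
$$

where $U_\theta(x)=\sum_i\mathbb E_\theta[\rho^2R_i\mid y_i=x]$ does not depend on $\gamma$.

We have $\mathbb E_\theta[\nabla\tau\,V_\theta]=\mathbb E_\theta[S_\theta(\mathcal D_\theta V_\theta)^\top]=I+O(\gamma)$. Hence

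$$
\psi_A=\mathbb E_\theta[\rho^2]\,\mathcal I_\theta^{-1}S_\theta+O(\gamma)
$$

in $L^2(p_\theta)$, uniformly on $\Theta_0$. Since $\mathbb E_\theta\rho^2$ is bounded away from zero, (1) gives $\Gamma_\theta(A)=\mathcal I_\theta^{-1}+O(\gamma)$ uniformly.

**Parts (b) and (c): construction at one parameter.** Fix $\theta\in\Theta_0$. By (2) and Lemma 3.1, there is a localized $A_0$ with $\|\psi_{A_0}-S\|<\gamma$ and $H_{A_0}=\mathcal I$. This is enough for (b).

For (c), note that $Q_{A_0,\theta}$ has positive definite Hessian near $\theta$. Also, the Hessian of $|\eta-\theta|^4$ is at least $4|\eta-\theta|^2I$. Therefore

$$
Q_{A_0,\theta}(\eta)+\tfrac12K^2|\eta-\theta|^4
$$

is strongly convex on $\Theta_0$ for a large constant $K$.

For $u\in C_c^\infty(\mathbb R^D;\mathbb R^D)$, put $a_\eta=u\cdot\nabla_x\log(p_\eta/p_\theta)$ and $q(\eta)=\mathbb E_\theta a_\eta$. By hypothesis, such functions $q$ are dense among the $C^2$ functions vanishing at $\theta$. Choose $q$ close to $K|\eta-\theta|^2$ in $C^2$, with $\nabla q(\theta)=\mathbb E[\nabla S\,u]=0$ exactly.

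On $N$ further observations, let $A_1=N^{-2}vv^\top$ with $v=(u(x_1),\dots,u(x_N))$. This field is localized, and

$$
Q_{A_1,\theta}(\eta)=\tfrac12q(\eta)^2+\frac{\operatorname{Var}_\theta(a_\eta)}{2N},\qquad
\psi_{A_1}=\frac1N\,\mathcal D\big(u\,(\nabla S\,u)^\top\big).
$$

For large $N$, the block diagonal field $A_0\oplus A_1$ thus has $\|\psi-S\|<\gamma$ and a strongly convex $Q$.

**Parts (b) and (c): gluing.** These properties persist when the true parameter varies in a neighborhood of $\theta$, with a uniform convexity constant. Cover $\Theta_0$ by finitely many such neighborhoods, and pad their fields to a common batch size. Choose $d>0$ so that every $d$-ball in $\Theta_0$ lies in one of the neighborhoods.

By identifiability and compactness, there is a vector-valued $f\in C_c^\infty(\mathbb R^D)$ such that $|\mathbb E_\theta f-\mathbb E_{\theta'}f|>3$ whenever $\theta,\theta'\in\Theta_0$ and $|\theta-\theta'|\ge d$. Let $\{\chi_l\}$ be a finite smooth partition of unity on the convex hull of the range of $f$, with supports of diameter at most one.

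If some $\theta_l\in\Theta_0$ has $\mathbb E_{\theta_l}f$ within distance one of $\operatorname{supp}\chi_l$, let $A^l$ be a field that works on the $d$-ball around $\theta_l$. Otherwise let $A^l=0$. With $N'$ further observations $w$, define

$$
A(z,w)=\sum_l\chi_l\big(\bar f(w)/N'\big)\,A^l(z)\oplus0 .
$$

Then $\psi_A$ and $Q_A$ are convex combinations of the $\psi_{A^l}$ and $Q_{A^l}$, with weights $\mathbb E_\theta\chi_l(\bar f/N')$.

By Chebyshev's inequality, $|\bar f/N'-\mathbb E_\theta f|\le1$ with probability $1-O(1/N')$, uniformly in $\theta$. On this event, every index with $\chi_l>0$ satisfies $|\mathbb E_\theta f-\mathbb E_{\theta_l}f|\le3$, and so $|\theta-\theta_l|<d$. All but $O(1/N')$ of the weight is therefore on fields that work at $\theta$. Taking $N'$ large proves (b) and (c). ∎

## D Proof of Theorem 3.3

A flow is a dilation composed with a compactly supported diffeomorphism. For each integer radius, take a countable $C^2$-dense set of diffeomorphisms supported in the ball of that radius. Compose these with all positive rational dilations, and list the results as $T_1,T_2,\dots$. Write $\psi_l=\psi_{A_{T_l}}$. Convergence of flows in $C^2$ gives convergence of diffusions in $C^1$, so (4) implies $\inf_l\|\psi_l-S\|=0$ at every $\theta$.

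Let $\Theta_N$ be increasing compact sets whose interiors cover $\Theta$. For $l\le N$, consider the supremum over $\eta\in\Theta_N$ of the absolute values of the first three parameter derivatives of the loss of $T_l$. By regularity, its $L^4(P_\theta)$ norm is at most some finite $M_N$, uniformly over $l\le N$ and $\theta\in\Theta_N$. Choose $N_n\to\infty$ so slowly that eventually $N_n\le\log n$ and $M_{N_n}\le\log n$.

Fix $\theta$, which is eventually interior to $\Theta_{N_n}$. In step 1:

- each $\hat{\mathcal R}$, evaluated at $\theta$, has variance $O(n^{-1/2}\log^4n)$;
- its Lipschitz constant near $\theta$ has mean $O(\log^2n)$;
- the pilot error is $O_P(n^{-1/4})$.

A union bound shows that all $N_n$ criteria are estimated with error $o_P(1)$ simultaneously. The selected index $\hat l$ therefore satisfies $\|\psi_{\hat l}-S\|\to0$ in probability, and its matrix $H$ tends to $\mathcal I$.

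Condition on the first subsample. Let $n'$ be the size of the second, $\tilde\theta$ its pilot, and $J$ its objective for the selected flow. The U-statistic bounds of Appendix A show that $\nabla^2J=\mathcal I+o_P(1)$ uniformly on the segment from $\theta$ to $\tilde\theta$. They also give

$$
\nabla J(\theta)=-\frac1{n'}\sum\psi_{\hat l}(X_i)+O_P\Big(\frac{\log n}{n}\Big)=-\frac1{n'}\sum S(X_i)+o_P(n^{-1/2}),
$$

where the sums run over the second subsample. The second equality uses Chebyshev's inequality and the independence of $\hat l$ from that subsample.

The Newton step now satisfies

$$
\hat\theta_n-\theta=\tilde\theta-\theta-[\nabla^2J(\tilde\theta)]^{-1}\nabla J(\tilde\theta)=\frac1{n'}\sum\mathcal I^{-1}S(X_i)+o_P(n^{-1/2}).
$$

Restoring the first $\lfloor\sqrt n\rfloor$ observations changes this average by $o_P(n^{-1/2})$. ∎

## E Proof of Theorem 3.4

Let $A=\varphi vv^\top$, with $\varphi\ge0$ a test function and $v$ a smooth vector field. Then $\langle\psi_A,F\rangle$ is the distribution $\partial_v\bar F\cdot\partial_v\bar S$ applied to $P\varphi$. By (5), such fields generate a dense subcone of $\mathcal C_b$. Thus $\mathcal K_b$ is the dual cone:

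$$
\mathcal K_b=\{F:\langle\psi,F\rangle\ge0\ \text{ for all }\psi\in\mathcal C_b\}.\tag{7}
$$

For fixed $H\succ0$ and $Y\in\mathbb R^{k\times k}$, define

$$
\mathcal V_H(Y)=\inf\big\{\|\phi\|^2:\ \phi\in H^{-1}\mathcal C_b,\ \mathbb E[\phi S^\top]=Y\big\}.
$$

An admissible $A$ gives the feasible point $\phi=H_A^{-1}\psi_A$ for $H=H_A$ and $Y=I$, with $\|\phi\|^2=\operatorname{tr}\Gamma(A)$. Conversely, let $\phi$ be feasible for $H$ and $Y=I$, and approximate $H\phi$ by $\psi_{A_N}$ with $A_N\in C_c^\infty$ positive semidefinite. Then $H_{A_N}\to H$ and $\operatorname{tr}\Gamma(A_N)\to\|\phi\|^2$. Hence

$$
\inf_A\operatorname{tr}\Gamma(A)=\inf_{H\succ0}\mathcal V_H(I).
$$

The function $\mathcal V_H$ is convex, nonnegative and zero at $Y=0$. It is lower semicontinuous, because bounded sequences have weakly convergent subsequences and closed convex cones are weakly closed. The Fenchel–Moreau theorem gives

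$$
\mathcal V_H(I)=\sup_\Lambda\Big\{2\operatorname{tr}\Lambda-\sup_{\phi\in H^{-1}\mathcal C_b}\big(2\langle\phi,\Lambda S\rangle-\|\phi\|^2\big)\Big\}.
$$

The inner supremum is the squared norm of the projection of $\Lambda S$ onto $H^{-1}\mathcal C_b$. By Moreau's decomposition, it equals the squared distance from $\Lambda S$ to the polar cone, which is $-H\mathcal K_b$ by (7). It is therefore $\min_{F\in\mathcal K_b}\|\Lambda S+HF\|^2$, and the formula follows.

For $b\ge2$, Lemma 3.2 with $\delta\to0$ shows that the functions $\psi_{A_T}$ are dense in $\mathcal C_b$. This proves the last claim. ∎

## F Proof of Proposition 3.1

Let $F\in\mathcal K_1$. Use local product coordinates $(s,w)$ in which $S(s,w)=s$. For constant vectors $\sigma$ and $\omega$, expansiveness gives

$$
\sigma\cdot(\nabla_sF\,\sigma+\nabla_wF\,\omega)\ge0
$$

as a distribution. Replacing $\omega$ by $t\omega$ and letting $t\to\pm\infty$ forces $\nabla_wF=0$. So locally $F=f\circ S$ almost everywhere, where the symmetric part of $\nabla f$ is positive semidefinite.

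The germ of $f$ at $s$ is locally constant along the fiber $S^{-1}(s)$, and hence constant on it. The local functions therefore define a single $f$ on the convex open image of $S$. By mollification, $(f(s)-f(s'))\cdot(s-s')\ge0$ for almost all pairs $(s,s')$.

The law of $S$ is absolutely continuous, since $S$ is a submersion. With $\tilde S$ an independent copy of $S$,

$$
\langle F,S\rangle=\tfrac12\mathbb E\big[(f(S)-f(\tilde S))\cdot(S-\tilde S)\big]\ge0 .
$$

By (7) and the bipolar theorem, $S\in\mathcal C_1$. The claim follows from (1). ∎

## G Proof of Proposition 3.2

Put $\kappa=\lambda_{\max}(\mathcal I\,\Gamma(A))$. We may assume $\kappa\le\beta^2$. All constants below are absolute.

Let $\mathcal P$ be the space of mean-zero polynomials of degree at most four, which is spanned by the components of $S$. For $f\in\mathcal P$, let $|f|$ be the Euclidean norm of the coefficients of $f'$. The moments of $p$ are bounded uniformly in $\beta$. Moreover, $p\le C\sqrt\beta$ everywhere and $p\ge c\sqrt\beta$ on $[1,1+\beta^{-1/2}]$. Rescaling that interval gives

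$$
c\beta^{-2}|f|\le\|f\|\le C|f|.\tag{8}
$$

Let $\mathcal Hf$ be the orthogonal projection of $\psi_A[f]$ onto $\mathcal P$. The operator $\mathcal H$ is self-adjoint and positive definite, with $\langle\mathcal Hf,f\rangle=\mathbb E[Af'^2]$. Scale $A$ so that the largest eigenvalue of $\mathcal H$ is one. The inequality $\Gamma(A)\preceq\kappa\mathcal I^{-1}$ says that

$$
\|\psi_A[f]\|\le\sqrt\kappa\,\|\mathcal Hf\|\qquad\text{for all }f\in\mathcal P.\tag{9}
$$

**The diffusion cannot concentrate.** Direct differentiation gives $A=x\,\psi_A[x]-\frac12\psi_A[x^2]$. With $w=1+|x|$, (9) therefore implies $\|A/w\|\le C\beta$. By Hölder's inequality, every event $Z$ satisfies

$$
\mathbb E[Aw^6\mathbf 1_Z]\le C\beta\,\mathbb P(Z)^{1/4}.\tag{10}
$$

A unit eigenfunction $f_1$ for the top eigenvalue has $\mathbb E[Af_1'^2]=1$, and $|f_1|\le C\beta^2$ by (8). Hence $\mathbb E[Aw^6]\ge c\beta^{-4}$.

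For nonzero $f\in\mathcal P$, let $Z=\{|x|>2\}\cup\{|f'(x)|\le\beta^{-70}|f|\}$. By the Remez inequality, a polynomial of degree at most three with unit coefficient norm is smaller than $t$ in absolute value on a subset of $[-2,2]$ of length at most $Ct^{1/3}$. So $\mathbb P(Z)\le C\beta^{-22}$, and the right side of (10) is $o(\beta^{-4})$. Integrating over the complement of $Z$ gives

$$
\langle\mathcal Hf,f\rangle\ge c\beta^{-144}|f|^2.\tag{11}
$$

**A poorly estimated direction.** Let $g=(3x-x^3)/2$. Let $\chi$ be a fixed smooth function equal to $\operatorname{sign}x$ outside $[-\frac12,\frac12]$. Since $g(\pm1)=\pm1$ and $g'(\pm1)=0$, we have $\|g-\chi\|\le C/\beta$ and $\|g\|\to1$.

Put $f=\mathcal H^{-1}g$. By (8) and (11), $|f|\le C\beta^{144}$. The interval $[-\frac12,\frac12]$ has exponentially small probability in $\beta$, so (10) gives

$$
\langle\psi_A[f],\chi\rangle=\mathbb E[Af'\chi']=o(1),
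$$

uniformly in $A$. Finally, by (9),

$$
\|g\|^2=\langle\psi_A[f],g\rangle\le o(1)+\sqrt\kappa\,\|g\|\,\|g-\chi\|\le o(1)+C\sqrt\kappa/\beta .
$$

Hence $\kappa\ge c\beta^2$. ∎
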